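# Optimal Data-Dependent Regret Bounds for Stochastic Linear Bandits with a Perfect Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-dependent regret bound is a number that a bandit algorithm computes from its own observations and that exceeds its regret with high probability. Flynn, Reeb, Kandemir and Peters (2023) gave such a bound for stochastic linear bandits, which is valid for every prior and shrinks as the prior improves. We determine, up to logarithmic factors, how small any bound of this kind can be when the prior is perfect. In dimension $d$ and over $T$ rounds, the answer is $\sqrt{dT}$ for a fixed action set, $d^{5/8}\sqrt T$ for action sets chosen in advance, and $d\sqrt T$ for adaptively chosen action sets. In the adaptive case, no prior and no algorithm can therefore improve their bound by more than logarithmic factors. In the other two cases, we construct algorithms that gain a power of $d$ and keep $\tilde O(d\sqrt T)$ regret when the prior is wrong.

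## 1 Introduction

In a stochastic linear bandit, a learner repeatedly picks an action $a_t\in\mathbb R^d$ and observes a noisy version of $a_t^\top\theta^*$. It cannot observe its regret, since it never sees the rewards of the other actions. A user who wants to know how well the learner has done needs an upper bound on the regret that can be computed from the data. We call such a bound a *certificate*.

Flynn et al. (2023) obtain certificates from martingale mixtures. Their mixture distributions act as a prior: the certificate is always valid, and it is smaller when the prior predicts the rewards well. They leave open how much a good mixture can improve on their worst-case rate $\tilde O(d\sqrt T)$.

In this work, we study the most favourable case. The learner is given a guess $\theta_0$, and the guess is correct. It may use any algorithm, but its certificate must remain valid for every $\theta^*$. We obtain the following rates.

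| Action sets | Lower bound | Upper bound |
|---|---|---|
| Fixed | $\Omega(\sqrt{dT})$ | $\tilde O(\sqrt{dT})$ |
| Oblivious | $\Omega(d^{5/8}\sqrt T)$ | $\tilde O(d^{5/8}\sqrt T)$ |
| Adaptive | $\Omega\big(d\sqrt{T\ln(T/d^2)}\big)$ | $\tilde O(d\sqrt T)$ (Flynn et al., 2023) |

The minimax regret is $\tilde\Theta(d\sqrt T)$ in all three rows, so a worst-case analysis cannot see these differences. The middle row is our main result. The lower bound hides a good action in a random set that is halved $\sqrt d$ times. The upper bound uses Pisier's $K$-convexity theorem to show that no oblivious sequence of action sets is substantially harder.

## 2 Related Work

The closest work is Thm. 7.5 of Flynn et al. (2023), which sharpens the certificate implied by the analysis of OFUL (Abbasi-Yadkori et al., 2011). Dann et al. (2019) introduced policy certificates in reinforcement learning. Li et al. (2019) proved an $\Omega(d\sqrt{T\ln T})$ regret lower bound at the worst parameter, which does not constrain a certificate at a correctly guessed parameter. To our knowledge, no certificate of order below $d\sqrt T$ was known for arbitrary oblivious action sets.

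On the unit ball, Cutkosky et al. (2022) exploit a hint about the best action while keeping $\tilde O(d\sqrt T)$ worst-case regret, and Maiti et al. (2026) estimate $\|\theta^*\|$ to accuracy $\epsilon$ from $O(d/\epsilon^2)$ samples. Our result for fixed action sets uses the same idea of repeatedly sampling random directions. Kong et al. (2020) and Lee et al. (2023) estimate the optimal value faster than a policy can be learned, under assumptions on the context distribution. In fixed-design Gaussian regression, a $\chi^2$ test can certify a squared radius of order $\sqrt d$ around a correct guess (Li, 1989; Baraud, 2004). This suggests the rate $d^{3/4}\sqrt T$, which we show is not optimal.

Our adaptive lower bound uses actions orthogonal to the current estimate, an idea from the regression lower bounds of Lattimore (2023) and Chen et al. (2026). Jin (2026) plants an action in a random menu to separate adaptive from oblivious regret for finite menus. We also borrow soft covering (Wyner, 1975), multiplicative weights (Littlestone and Warmuth, 1994), inverse gap weighting (Abe and Long, 1999), optimism by perturbation (Agrawal and Goyal, 2013) and Levin's multi-scale sampling (see Goldreich, 2014).

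## 3 Problem Statement and Background

We use the model of Flynn et al. (2023), with actions identified with their feature vectors and all scale parameters equal to 1. The horizon $T\ge d\ge2$ is known. In round $t$, the learner sees a non-empty compact subset $\mathcal A_t$ of the Euclidean unit ball, picks $a_t\in\mathcal A_t$, possibly at random, and observes $r_t=a_t^\top\theta^*+\epsilon_t$. Here $\|\theta^*\|\le1$, and $\epsilon_t$ is 1-sub-Gaussian given the past, $a_t$ and the learner's random seed. The regret is
$$\Delta_{1:T}=\sum_{t=1}^T\max_{a\in\mathcal A_t}(a-a_t)^\top\theta^*.$$

The action sets are *adaptive* if they may depend on past actions and rewards. They are *oblivious* if they form a deterministic sequence, unknown to the learner, and *fixed* if this sequence is constant.

**Certificates.** An algorithm is *$\delta$-certified* for one of these classes if it outputs a number $\widehat\Delta$ such that $\mathbb P(\Delta_{1:T}\le\widehat\Delta)\ge1-\delta$ on every instance in the class. The CMM-UCB and AMM-UCB algorithms of Flynn et al. are certified for all three classes, with
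$$\widehat\Delta=\sum_{t=1}^T2R_{\mathrm{AMM},t-1}\|a_t\|_{V_{t-1}^{-1}},\qquad V_t=\alpha I+\sum_{s\le t}a_sa_s^\top,\tag{1}$$
where the radius $R_{\mathrm{AMM},t}$ depends on the mixture distributions.

**Notation.** We write $\|x\|_A^2=x^\top Ax$, and $\xi$ is a standard Gaussian vector. The letters $c,C$ denote absolute constants. We take $\delta\in(0,1/4]$ and set $\iota=C_0\ln(T/\delta)$ for a large constant $C_0$. The notation $\tilde O$ hides powers of $\iota$.

## 4 Certified Algorithms for Linear Bandits

We first reduce certification to a testing problem. There is an unknown $u$ with $\|u\|\le1$, and a deterministic sequence of at most $T$ compact, convex, symmetric subsets $K_t$ of the unit ball. In round $t$, a *verifier* sees $K_t$ and submits $N$ queries in $K_t$. The answer to a query $x$ is $x^\top u+\eta$, where $\eta$ is 1-sub-Gaussian given the verifier's seed and all earlier rounds. Answers within a round may be dependent. Let
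$$h_t(y)=\max_{x\in K_t}x^\top y,\qquad H_n=\sum_{t\le n}h_t(u)^2.$$

A *$D$-verifier* accepts or rejects after each round. With probability at least $1-\delta$, for all $n$: (a) if $H_n\le1$, it accepts after round $n$; (b) if it accepts after round $n$, then $H_n\le D$.

Take a $D$-verifier with $D\ge\iota$ and failure probability $\delta/(10T)$. Set
$$D'=9N^2D,\qquad\varepsilon=\sqrt{D'/T},\qquad\bar l=\lceil\log_2(2/\varepsilon)\rceil,\qquad R=17(\bar l+1)\sqrt{D'T}.$$
If $\varepsilon>1$, we run AMM-UCB and report $2T\le2\sqrt{D'T}$. Otherwise, let $a_t^0$ maximise $a^\top\theta_0$ over $\mathcal A_t$, and let $\mathcal A_t^l=\{a\in\mathcal A_t:(a_t^0-a)^\top\theta_0\le2^l\varepsilon\}$.

> **Algorithm 1.** Keep one verifier for each $l=0,\dots,\bar l$. In round $t$:
>
> 1. Select verifier $l$ with probability $p_l=2^{-l-1}$. If none is selected, play $a_t^0$ and end the round.
> 2. Give it the set $\mathrm{conv}(\pm\mathcal A_t^l)$, and pick one of its $N$ queries, $x$, uniformly at random.
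> 3. Draw $(s,a_t)\in\{\pm1\}\times\mathcal A_t^l$ with $\mathbb E[sa_t]=x$, and play $a_t$.
> 4. Answer $x$ with $s(r_t-a_t^\top\theta_0)/3$, and the other queries with 0.
> 5. If the verifier rejects, run a fresh copy of AMM-UCB for all remaining rounds.
>
> If no verifier rejected, report $R$. Otherwise, report $R+2$ plus the $\tilde O(d\sqrt T)$ bound in Thm. 7.6 of Flynn et al., at level $\delta/2$.

It remains to construct a verifier with small $D$.

## 5 Verifiers from Gaussian Averages

In this section, we build a matrix $\overline W$ from the sets $K_t$ alone. We show that the bound $\|u\|_{\overline W}^2=\tilde O(d^{1/4})$ can be tested, and that it implies $H_n=\tilde O(d^{5/4})$.

### 5.1 A General-Purpose Splitting Lemma

Let $K$ be compact, convex and symmetric, with support function $h$ and gauge $\|\cdot\|_K$. We call $Q\succeq0$ *admissible* if its range lies in the span of $K$. Given an estimate $\hat u$ with covariance $G^{-1}$, one can measure $u^\top Qu$ by querying a multiple of $Q\hat u$. The noise level of this measurement is about
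$$\ell(Q)=\big(\mathbb E\|QG^{-1/2}\xi\|_K^2\big)^{1/2}.$$
The next lemma describes $K$ when no such measurement is very informative.

**Lemma 5.1 (Splitting).** *There is a $\kappa=O(\ln d)$ with the following property. Let $G,W\succ0$ and $\rho=\max_{x\in K}\|x\|_{G^{-1}}$. Suppose that $\mathrm{tr}(W^{-1}Q)\le\omega\,\ell(Q)$ for all admissible $Q$. Then there is a matrix $L$ such that*
$$\mathbb E\,h(LW^{-1/2}\xi)^2\le\kappa^2\omega^2\qquad\text{and}\qquad h(y-Ly)\le\rho\|y\|_W\quad\text{for all }y.$$

The proof is in App. A.

### 5.2 Constructing the Matrix

A *probe* on a set of rounds $B$ is a sequence $(x_t,w_t)_{t\in B}$ with $x_t\in K_t$ and $w_t\in[0,1]$. Its *direction* is
$$z=\sum_{t\in B}\bar w_tx_t,\qquad\text{where }\bar w=\begin{cases}w/\|w\|&\text{if }\|w\|^2\ge d^{3/4},\\0&\text{otherwise.}\end{cases}$$

Let $k=\sqrt d$ and fix $v\ge d^{1/4}$. The *levels* are the numbers $F=2^i\cdot128kv$ with $i\ge0$ and $F\le T$. There are at most $\log_2T$ of them. We keep a running matrix $W$, initially $I$, and set $G_0=I$. Round $t$ has four steps.

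1. **Design.** Let $b_t$ maximise $\|x\|_{G_{t-1}^{-1}}$ over $K_t$, with maximum $\rho_t$. Set $G_t=G_{t-1}+b_tb_t^\top$.

2. **Round update.** Let $\ell_t$ be the function $\ell$ for $(K_t,G_{t-1})$. Let $Q_t$ maximise $\ln\det(W+Q)-\frac k2\ell_t(Q)^2$ over admissible $Q$, and put $\beta_t=\ell_t(Q_t)$. Add $Q_t$ to $W$ and call the result $W_t$. First-order optimality and the triangle inequality for $\ell_t$ give $\mathrm{tr}(W_t^{-1}Q)\le k\beta_t\ell_t(Q)$ for all admissible $Q$. Let $L_t$ be the matrix from Lemma 5.1 with $\omega=k\beta_t$.

3. **Blocks.** If $\rho_t^2+k\beta_t^2>1$, call the round *heavy*. Otherwise, add it to the current block $B_j$. The block closes once $\sum_{s\in B_j}(\rho_s^2+k\beta_s^2)\ge k$.

4. **Block update.** If $B_j$ closes, add the matrix $M_j$ defined below to $W$, and call the result $\overline W_j$.

Each level $F$ and each $\boldsymbol\xi=(\xi_1,\dots,\xi_T)\in(\mathbb R^d)^T$ define a probe on every block. With $W_0=0$ and $\tau_F=\sqrt F/(16\kappa\sqrt d)$, let
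$$g_t=W_t^{-1}\sum_{s\le t}(W_s-W_{s-1})^{1/2}\xi_s,\qquad y_t=\tau_FL_tg_t,$$
$$x_t\in\arg\max_{x\in K_t}x^\top y_t,\qquad w_t=\min\{1,h_t(y_t)\}.$$
Let $z_j^F(\boldsymbol\xi)$ be the direction of this probe on $B_j$. We say that $\boldsymbol\xi$ *scores* in block $j$ if $\|z_j^F\|^2_{\overline W_j^{-1}}\ge F/(4v)$. Let $\nu_j^F(\boldsymbol\xi)$ be the number of its scores in blocks $1,\dots,j$. Writing $\gamma$ for the standard Gaussian measure, we set
$$q_j^F(d\boldsymbol\xi)\propto2^{\nu_{j-1}^F(\boldsymbol\xi)}\gamma(d\boldsymbol\xi),\qquad M_j=\sum_F\mathbb E_{q_j^F}\big[z_j^F(z_j^F)^\top\big].$$

The distribution $q_j^F$ is known when block $j$ starts, so its probes can be sampled online. For the verdict after round $n$ only, we treat the current block as closed. Let $J$ be the resulting number of blocks, and let
$$\overline W=I+\sum_{t\le n}Q_t+\sum_{j\le J}M_j.$$
None of these matrices depends on $u$ or on the answers.

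**Lemma 5.2 (Domination).** *Let $\Lambda=2d\ln(2T)$. Then $\sum_{t\le n}\beta_t^2\le2\Lambda/k$ and $J\le4\Lambda/k+1$. If $\|u\|_{\overline W}^2\le v$, then $H_n=O(\iota^3dv)$.*

### 5.3 Testing the Matrix

The next two lemmas test the two sums in $\overline W$. Each holds for all $n$ simultaneously, with probability at least $1-\delta/T$.

**Lemma 5.3 (Round Test).** *There is a test with $O(\iota)$ queries per round that accepts if $H_n\le1$, and whose acceptance implies*
$$\sum_{t\le n}u^\top Q_tu\le C\iota^{3/2}\Big(\sum_{t\le n}\beta_t^2\Big)^{1/2}.$$

**Lemma 5.4 (Block Test).** *Let $q_1,\dots,q_J$ be deterministic distributions over probes on successive blocks, which can be sampled online. There is a test with $O(\iota)$ queries per round that accepts if $H_n\le1$, and whose acceptance implies*
$$\sum_{j\le J}\mathbb E_{q_j}(z^\top u)^2\le C\iota^4\min\{J,\sqrt J+d^{1/4}\}.$$

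We prove Lemmas 5.2–5.4 in App. B.

**Theorem 5.5.** *There is an $\tilde O(d^{5/4})$-verifier with $N=O(\iota^2)$. If the sets $K_t$ are all equal, there is an $\tilde O(d)$-verifier with $N=O(\iota)$.*

*Proof.* Run the round test and one block test per level, and accept if they all accept. By the first part of Lemma 5.2, acceptance implies
$$\|u\|_{\overline W}^2\le\tilde O\big(\sqrt{d/k}+d^{1/4}\big)=\tilde O(d^{1/4}).$$
This bound does not depend on $v$, so we can take it as the value of $v$. The second part of Lemma 5.2 then gives $H_n=\tilde O(d^{5/4})$.

If $K_t\equiv K$, the theorem of Kiefer and Wolfowitz (1960) gives a distribution $\pi$ on $K$ with $h(y)^2\le d\,\mathbb E_\pi(x^\top y)^2$ for all $y$. Apply Lemma 5.4 to a single block, with $x_t\equiv x\sim\pi$ and $w_t\equiv1$. If $n\ge d^{3/4}$, acceptance implies $H_n\le d\,\mathbb E(z^\top u)^2=\tilde O(d)$. Otherwise, $H_n\le n\le d$. ∎

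## 6 Regret Bounds

### 6.1 Upper Bounds

**Theorem 6.1.** *Let $\|\theta_0\|\le1$. For oblivious action sets, Algorithm 1 with the first verifier of Thm. 5.5 satisfies, with probability at least $1-\delta$,*
$$\Delta_{1:T}\le\widehat\Delta\le\begin{cases}\tilde O(d^{5/8}\sqrt T)&\text{if }\|\theta^*-\theta_0\|\le T^{-1/2},\\\tilde O(d\sqrt T)&\text{for every }\theta^*.\end{cases}$$
*For a fixed action set, the second verifier replaces $d^{5/8}\sqrt T$ by $\sqrt{dT}$.*

No choice of mixture distributions gives the certificate (1) this guarantee on oblivious action sets.

**Proposition 6.2.** *Let $d\ge C$ and $T\ge Cd^2$. There is an oblivious instance on which, for every $\alpha>0$ and every adaptive sequence of mixture distributions, (1) is at least $cd\sqrt T$ with probability at least $1/2$.*

Both results are proved in App. C.

### 6.2 Lower Bounds

**Theorem 6.3.** *Let $d\ge C$, $T\ge Cd^2$ and $\|\theta_0\|\le1/2$. Consider any algorithm that is $\delta$-certified for one of the three classes. There is an instance in that class, with $\theta^*=\theta_0$ and Gaussian noise, on which with probability at least $1/2$*
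$$\widehat\Delta\ge c\cdot\begin{cases}\sqrt{dT}&\text{(fixed)},\\d^{5/8}\sqrt T&\text{(oblivious)},\\d\sqrt{T\ln(T/d^2)}&\text{(adaptive)}.\end{cases}$$

*Proof sketch.* A learner detects a Gaussian perturbation of $\theta_0$ by playing actions correlated with its current estimate of the perturbation. Adaptive action sets can forbid this entirely. Oblivious action sets can only discard actions at random, which destroys most of the correlation with earlier rounds. We halve a set of $4^k$ random directions $k$ times, always keeping a planted good action. The average squared correlation that the learner can then achieve is $O(1/k+k/d)$, and we choose $k\approx\sqrt d$. App. D contains the full proof. ∎

In their App. E.2, Flynn et al. suggest that adaptive mixtures might reduce their bound to $O(d\sqrt{T\ln T})$. For $T\ge d^3$, Thm. 6.3 shows that no certificate for adaptive action sets can go below this rate, even with a perfect prior.

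## 7 Conclusion

We have found the optimal size of a regret certificate under a perfect prior, up to logarithmic factors. Such a prior is worth a factor of $\sqrt d$ for fixed action sets, $d^{3/8}$ for oblivious action sets, and at most logarithmic factors for adaptive action sets.

Our oblivious verifier is not computationally efficient, and we have not optimised its logarithmic factors. The optimal certificate for priors of intermediate quality remains open.

## A Proof of the Splitting Lemma

We use the $K$-convexity theorem in its trace duality form.

**Theorem A.1 (Pisier, 1989, Chs. 2–3).** *There is a $\kappa=O(\ln d)$ such that, for every symmetric convex body $K$ in a Euclidean space of dimension at most $d$, with support function $h$, and every linear operator $A$ on that space,*
$$\big(\mathbb E\,h(A\xi)^2\big)^{1/2}\le\kappa\sup\big\{\mathrm{tr}(A^\top Q):\mathbb E\|Q\xi\|_K^2\le1\big\},$$
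*where $Q$ ranges over all linear operators on the space.*

*Proof of Lemma 5.1.* The change of variables $x\mapsto G^{-1/2}x$, $y\mapsto G^{1/2}y$ reduces the claim to $G=I$. If $K=\{0\}$, take $L=0$. Otherwise, let $\mathcal V$ be the span of $K$ and $P$ the orthogonal projection onto it. Regard $S=PW^{-1}P$ as an operator on $\mathcal V$.

The function $\ell$ is a norm on the operators on $\mathcal V$. Let $\mathcal B$ be the unit ball of its dual norm. The hypothesis states that
$$\min_{Q\succeq0,\ \mathrm{tr}Q=1}\ \max_{A\in\omega\mathcal B}\ \mathrm{tr}\big((A-S)^\top Q\big)\ge0.$$
By the minimax theorem, some $A\in\omega\mathcal B$ satisfies $p^\top Ap\ge\|p\|_{W^{-1}}^2$ for all $p\in\mathcal V$. In particular, $A+I$ is invertible on $\mathcal V$. Thm. A.1 gives $\mathbb E\,h(A\xi)^2\le\kappa^2\omega^2$.

Set $L=A(A+I)^{-1}P$. For $y\in\mathbb R^d$, let $p=(A+I)^{-1}Py$. Then
$$\|p\|^2+\|p\|_{W^{-1}}^2\le p^\top(A+I)p=p^\top y\le\|p\|_{W^{-1}}\|y\|_W,$$
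which implies $\|p\|\le\|y\|_W$. Therefore
$$h(y-Ly)=h(Py-Ap)=h(p)\le\rho\|y\|_W.$$

The bound on $\|p\|$ also shows that $(A+I)^{-1}PW^{-1/2}\xi$ has covariance at most the identity on $\mathcal V$. Adding an independent centred Gaussian makes it standard. Jensen's inequality now gives $\mathbb E\,h(LW^{-1/2}\xi)^2\le\mathbb E\,h(A\xi)^2$. ∎

## B Analysis of the Verifier

We begin with three standard inequalities. Here "w.h.p." means except with probability $2e^{-\iota}$. We use such statements at most $T^C\iota$ times, over all $n$, so the union bounds hold when $C_0$ is large.

- **(I1)** If the $\eta_t$ are conditionally 1-sub-Gaussian and the $p_t$ are predictable with $\sum p_t^2\le s^2$ for a constant $s$, then w.h.p. $|\sum p_t\eta_t|\le s\sqrt{2\iota}$.
- **(I2)** For independent $X_i\in[0,1]$, w.h.p. $\sum\mathbb EX_i\le2\sum X_i+2\iota$ and $\sum X_i\le2\sum\mathbb EX_i+\iota$.
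- **(I3)** If $\mathbb Ee^{y^\top X}\le e^{\|y\|^2/2}$ for all $y$ and $f$ is a seminorm, then w.h.p. $f(X)\le C\sqrt\iota\,(\mathbb Ef(\xi)^2)^{1/2}$. This is Talagrand's comparison theorem (Vershynin, 2018, Sec. 8.6), combined with the elementary bound $f(y)\le\|y\|(\mathbb Ef(\xi)^2)^{1/2}$.

### B.1 Proof of Lemma 5.2

**Potentials.** Since $K_t$ lies in the unit ball and $G_{t-1}\preceq TI$, we have $\ell_t(Q)\ge\|Q\|_{\mathrm F}/\sqrt T$. Hence the maximiser $Q_t$ exists. Comparing it with $Q=0$, and using $W\succeq I$, gives
$$\tfrac k2\beta_t^2\le\ln\det W_t-\ln\det(W_t-Q_t)\le\mathrm{tr}\,Q_t\le\sqrt{dT}\,\beta_t.\tag{2}$$
It follows that $\mathrm{tr}\,Q_t\le2dT$. Also $\|z_j^F\|^2\le|B_j|$, so $\sum_j\mathrm{tr}\,M_j\le T^2$. Therefore $\ln\det\overline W\le d\ln(4T^2)=\Lambda$.

By concavity, $\mathrm{tr}(\overline W_j^{-1}M_j)\le\ln\det\overline W_j-\ln\det(\overline W_j-M_j)$. Summing this inequality and the first inequality in (2) yields
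$$k\sum_t\beta_t^2\le2\Lambda,\qquad\sum_j\mathrm{tr}(\overline W_j^{-1}M_j)\le\Lambda.\tag{3}$$
Moreover, $\sum_t\min\{1,\rho_t^2\}\le2\sum_t\ln(1+\rho_t^2)=2\ln\det G_n\le2\Lambda$. Thus there are at most $4\Lambda$ heavy rounds, and $J\le4\Lambda/k+1$. Every block satisfies
$$\sum_{t\in B_j}(\rho_t^2+k\beta_t^2)\le2k.\tag{4}$$

**Few scores under $\gamma$.** Fix a level $F$ and drop it from the notation. By the definition of $q_j$, Markov's inequality and (3),
$$\ln\mathbb E_\gamma2^{\nu_J}=\sum_j\ln\big(1+q_j(\boldsymbol\xi\text{ scores in block }j)\big)\le\frac{4v}F\sum_j\mathrm{tr}(\overline W_j^{-1}M_j)\le\frac{4v\Lambda}F.\tag{5}$$

**Many scores after a shift.** Suppose that $\|u\|_{\overline W}^2\le v$. Let $\gamma'$ be obtained from $\gamma$ by adding $(W_s-W_{s-1})^{1/2}u/\tau$ to $\xi_s$ for each $s\le n$. Then
$$\mathrm{KL}(\gamma'\|\gamma)=\frac{\|u\|_{W_n}^2}{2\tau^2}\le\frac{128\kappa^2dv}F.\tag{6}$$
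Under $\gamma'$, we have $y_t=L_tu+\tau L_tg_t^0$, where $g_t^0\sim\mathcal N(0,W_t^{-1})$. Lemma 5.1 gives
$$e_t:=h_t(y_t-u)\le\tau h_t(L_tg_t^0)+\rho_t\sqrt v.$$

Consider a block with $\sum_{t\in B_j}h_t(u)^2\ge F$. By Lemma 5.1 and (4), $\mathbb E\sum_{t\in B_j}h_t(L_tg_t^0)^2\le2\kappa^2d$. So, with $\gamma'$-probability at least $1/2$, the vector $e=(e_t)_{t\in B_j}$ satisfies
$$\|e\|\le2\tau\kappa\sqrt d+\sqrt{2kv}\le\sqrt F/4.$$

Since $h_t(u)\le1$, we have $w_t\ge h_t(u)-e_t$. On the event above, this gives $\|w\|\ge\frac34\sqrt F$, and in particular $\|w\|^2\ge d^{3/4}$. We also have $x_t^\top u\ge h_t(y_t)-e_t\ge w_t-e_t$. Hence
$$z_j^\top u\ge\|w\|-\|e\|\ge\sqrt F/2.$$
As $\|u\|_{\overline W_j}^2\le v$, the Cauchy–Schwarz inequality shows that $\boldsymbol\xi$ scores in block $j$.

**Counting blocks.** Let $J_F$ be the number of such blocks. The Donsker–Varadhan inequality, (5) and (6) give
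$$\frac{\ln2}2J_F\le(\ln2)\,\mathbb E_{\gamma'}\nu_J\le\ln\mathbb E_\gamma2^{\nu_J}+\mathrm{KL}(\gamma'\|\gamma)\le\frac{4v\Lambda+128\kappa^2dv}F.$$
Each block contributes to $H_n$ either less than $128kv$, or an amount in $[F,2F)$ for some level $F$. Each heavy round contributes at most 1. Therefore
$$H_n\le4\Lambda+128kvJ+\sum_F2FJ_F=O(\iota^3dv).\qquad∎$$

### B.2 Proof of Lemma 5.3

**The test.** In round $t$, query $b_t$ and call the answer $Y_t=b_t^\top u+\eta_t$. Let $\lambda=1+\sqrt{2\iota}$, and let $\Gamma$ be a large constant times $\iota$. For each $i\le\lceil7\iota\rceil$, draw independent standard Gaussians $\zeta_0^i\in\mathbb R^d$ and $\zeta_1^i,\zeta_2^i,\ldots\in\mathbb R$. Define
$$\hat u_t^i=G_{t-1}^{-1}\Big(\lambda\zeta_0^i+\sum_{s<t}b_s(Y_s+\lambda\zeta_s^i)\Big),\qquad x_t^i=\frac{Q_t\hat u_t^i}{\Gamma\beta_t},$$
with $x_t^i=0$ if $\beta_t=0$. If $x_t^i\notin K_t$, reject from this round on. Otherwise, query $x_t^i$ and call the answer $Y_t^i$. Writing $\beta=(\beta_t)_{t\le n}$, reject after round $n$ if $\sum_{t\le n}\beta_tY_t^i>\lambda\|\beta\|$ for some $i$.

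**If $H_n\le1$.** For $t\le n$, the vector $G_{t-1}^{1/2}\hat u_t^i$ is a sum of three terms:

- $G_{t-1}^{-1/2}\sum_{s<t}b_sb_s^\top u$, which has norm at most $\sqrt{H_n}\le1$;
- $G_{t-1}^{-1/2}\sum_{s<t}b_s\eta_s$, which satisfies the hypothesis of (I3) because the $b_s$ are deterministic;
- $\lambda$ times a standard Gaussian vector.

Applying (I3) to $f(y)=\|Q_tG_{t-1}^{-1/2}y\|_{K_t}$ shows that w.h.p. $\|Q_t\hat u_t^i\|_{K_t}\le\Gamma\beta_t$. So every query lies in $K_t$. By (I1), w.h.p.
$$\sum_t\beta_tY_t^i\le\sum_t\beta_th_t(u)+\sqrt{2\iota}\,\|\beta\|\le\lambda\|\beta\|,$$
and the test accepts.

**If the test accepts.** By (I1), w.h.p. $\sum_tu^\top Q_t\hat u_t^i\le2\lambda\Gamma\|\beta\|$ for every $i$. The vectors $p_s=\sum_{s<t\le n}G_{t-1}^{-1}Q_tu$ are deterministic, and
$$\sum_{t\le n}u^\top Q_t(\hat u_t^i-u)=\Big[-p_0^\top u+\sum_{s\ge1}p_s^\top b_s\eta_s\Big]+\lambda\Big[p_0^\top\zeta_0^i+\sum_{s\ge1}p_s^\top b_s\zeta_s^i\Big].$$
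Let $\varsigma^2=\|p_0\|^2+\sum_{s\ge1}(p_s^\top b_s)^2$. By (I1), the first bracket is w.h.p. at least $-\lambda\varsigma$. The second brackets are independent $\mathcal N(0,\varsigma^2)$ variables. One of them is at least $\varsigma$, except with probability $0.85^{7\iota}\le e^{-\iota}$. For this $i$,
$$\sum_tu^\top Q_tu\le\sum_tu^\top Q_t\hat u_t^i\le2\lambda\Gamma\|\beta\|.\qquad∎$$

### B.3 Proof of Lemma 5.4

For a probe with direction $z$, write $\mu=z^\top u$. By Cauchy–Schwarz, $\mu^2\le\sum_{t\in B_j}h_t(u)^2\le T$. We treat large and small values of $\mu^2$ separately.

**Large values.** Use one query per round for each $m\in\{1,2,4,\dots\}$ with $m\le T$. At the start of block $j$, draw $m$ independent probes from $q_j$. In each round, choose an index $I_t\le m$ uniformly, query the point $x_t$ of that probe, and call the answer $Y_t$. For the $i$th probe, let
$$X=\sum_{t\in B_j}\phi_t\mathbf 1\{I_t=i\}Y_t,\qquad\phi_t=\sqrt m\,\bar w_t\mathbf 1\{\sqrt m\,\bar w_t\le1\}.$$
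Reject if $|X|>3\iota$ for any $m$ and any drawn probe.

Condition on the probes, and write $f_t=x_t^\top u\in[-1,1]$ for the $i$th one. For $|\phi|\le1$, the inequality $e^x\le1+x+x^2$ for $x\le3/2$ gives
$$\mathbb E\big[e^{\phi\mathbf 1\{I_t=i\}Y_t}\mid\text{past}\big]\le1+\frac{e^{\phi f_t+\phi^2/2}-1}m\le\exp\Big(\frac{\phi f_t+3\phi^2}m\Big).$$
Since $\sum\phi_t^2\le m$, w.h.p. $|X-\sum_t\phi_tf_t/m|\le\iota+3$. The discarded weights $\bar w_t>m^{-1/2}$ sum to at most $\sqrt m$. Hence
$$|X-\mu/\sqrt m|\le\iota+4\le2\iota.$$

So this part of the test accepts if $H_n\le1$. If it accepts, every probe drawn at scale $m$ has $\mu^2\le25\iota^2m$. Let $\pi_m=\sum_jq_j(\mu^2>25\iota^2m)$. The probability that no probe exceeding this threshold is drawn is at most $e^{-m\pi_m}$. Thus w.h.p. acceptance implies $m\pi_m\le\iota$ for all $m$, and
$$\sum_j\mathbb E_{q_j}\big[\mu^2\mathbf 1\{\mu^2>25\iota^2\}\big]\le\sum_m50\iota^2m\pi_m=O(\iota^4).\tag{7}$$
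This already proves the bound $C\iota^4J$.

**Small values.** We reuse the queries for $m=1$, where block $j$ has a single probe with value $\mu_j$. Condition on these probes and write $Y_t=f_t+\eta_t$.

Let $\Pi$ project onto the column space of the matrix with rows $x_t^\top$. Then $\Pi f=f$, and (I1) applied to an orthonormal basis gives $\|\Pi\eta\|\le\sqrt{2d\iota}$. Reject if $\|\Pi Y\|>1+\sqrt{2d\iota}$. This does not happen if $H_n\le1$. Acceptance implies $\|f\|^2=O(d\iota)$, and so
$$\sum_t\bar w_t^2f_t^2\le d^{-3/4}\|f\|^2=O(d^{1/4}\iota).\tag{8}$$

Next, let $U=2\sum_j\sum_{s<t\text{ in }B_j}\bar w_s\bar w_tY_sY_t$. Expanding gives
$$U=\sum_j\mu_j^2-\sum_t\bar w_t^2f_t^2+2\sum_j\sum_{t\in B_j}\bar w_t(\mu_j-\bar w_tf_t)\eta_t+2\sum_j\sum_{t\in B_j}\bar w_t\Big(\sum_{s\in B_j,\,s<t}\bar w_s\eta_s\Big)\eta_t.$$
If $H_n\le1$, or if the first part accepts, then every $|\mu_j|\le5\iota$. In that case, (I1) bounds the third term by $17\iota^{3/2}\sqrt J$ in absolute value. In the fourth term, the inner sums are w.h.p. at most $\sqrt{2\iota}$ in absolute value. Truncating them at this value and applying (I1) bounds that term by $4\iota\sqrt J$.

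Reject if $U>1+20\iota^{3/2}\sqrt J$. Since $\sum_j\mu_j^2\le H_n$, this does not happen if $H_n\le1$. By (8), acceptance implies $\sum_j\mu_j^2\le C\iota^{3/2}(\sqrt J+d^{1/4})$.

Finally, the probes of different blocks are independent, so (I2) gives
$$\sum_j\mathbb E_{q_j}\min\{\mu^2,25\iota^2\}\le2\sum_j\mu_j^2+50\iota^3.$$
Adding (7) completes the proof. ∎

## C Cumulative Regret Bounds

### C.1 Proof of Theorem 6.1

We analyse the run in which step 5 is never taken. It agrees with the real run until the first rejection.

**The verifiers receive valid answers.** Condition on the selections in step 1. Each verifier then sees a deterministic sequence of sets, which is constant if the action set is fixed. Let $u=(\theta^*-\theta_0)/(3N)$. The answer to a query $x$ has conditional mean $x^\top u$. Three times the answer is a variable in $[-2,2]$ plus conditionally 1-sub-Gaussian noise. By Hoeffding's lemma, the answer has variance proxy at most $5/9$.

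The guarantees of Thm. 5.5 therefore apply. If $\|\theta^*-\theta_0\|\le T^{-1/2}$, then $H_n\le1$ throughout and no verifier rejects.

**Regret before rejection.** Suppose that no verifier has rejected by round $n$. Let $h_t^l=\max_{a\in\mathcal A_t^l}|a^\top(\theta^*-\theta_0)|\le2$, and let $\mathcal T_l$ be the set of rounds $t\le n$ in which verifier $l$ is selected. Property (b) and (I2) give
$$\sum_{t\in\mathcal T_l}(h_t^l)^2\le D',\qquad p_l\sum_{t\le n}(h_t^l)^2\le2D'+8\iota\le3D',\qquad|\mathcal T_l|\le2p_lT+\iota.$$

Let $a_t^*$ be an optimal action. We split the regret in round $t$ as $(a_t^*-a_t^0)^\top\theta^*+(a_t^0-a_t)^\top\theta^*$.

For the first term, let $l$ be minimal with $a_t^*\in\mathcal A_t^l$. Then $(a_t^0-a_t^*)^\top\theta_0\ge2^{l-1}\varepsilon-\varepsilon/2$. Using $2h-g\le h^2/g$ for $g>0$,
$$(a_t^*-a_t^0)^\top\theta^*\le2h_t^l-2^{l-1}\varepsilon+\varepsilon/2\le4p_l(h_t^l)^2/\varepsilon+\varepsilon/2.$$
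Since $D'/\varepsilon=\varepsilon T$, these terms sum to at most $(12(\bar l+1)+\frac12)\varepsilon T$.

The second term is zero unless $t\in\mathcal T_l$ for some $l$. In that case it is at most $2^l\varepsilon+2h_t^l\le2^{l+1}\varepsilon+(h_t^l)^2/\varepsilon$. As $2^l\varepsilon\le4$, the sum over $\mathcal T_l$ is at most $3\varepsilon T+8\iota\le4\varepsilon T$.

Hence $\Delta_{1:n}\le R$. The round of a rejection costs at most 2, and the remaining rounds are covered by the bound for AMM-UCB. The failure probabilities sum to less than $\delta$. Finally, $R=\tilde O(\sqrt{DT})$, where $D=\tilde O(d^{5/4})$ or $D=\tilde O(d)$. ∎

### C.2 Proof of Proposition 6.2

Take $\theta^*=0$ and Gaussian noise, and let $\mathcal A_t$ cycle through the singletons $\{e_1\},\dots,\{e_d\}$. Let $S_t=\sum_{s\le t}a_sr_s$. The radius in Thm. 6.1 of Flynn et al. is given by
$$R_{\mathrm{AMM},t}^2=R_{\mathrm{MM},t}^2-\sum_{s\le t}r_s^2+\alpha+\|S_t\|_{V_t^{-1}}^2.$$
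By their Cor. 5.2, with probability at least $1-\delta$ we have $R_{\mathrm{MM},t}^2\ge\sum_{s\le t}r_s^2$ for all $t$.

Let $m=T/d\ge d$. For $T/2\le t<T$, each coordinate has been sampled between $m/4$ and $2m$ times. On the event above,
$$R_{\mathrm{AMM},t}^2\|a_{t+1}\|_{V_t^{-1}}^2\ge\frac\alpha{2m+\alpha}+\frac{mZ_t}{4(2m+\alpha)^2},\qquad Z_t\sim\chi_d^2.$$
If $Z_t\ge d/2$, the right-hand side is at least $d/(72m)=d^2/(72T)$, as one checks separately for $\alpha\le m$ and $\alpha>m$. By Markov's inequality, $Z_t\ge d/2$ in at least half of these rounds, except with probability $2e^{-cd}$. Summing the square roots proves the claim. ∎

## D Proof of the Lower Bounds

All actions will lie in a hyperplane orthogonal to $\theta_0$, and $\theta^*=\theta_0+u$ with $u$ in this hyperplane. The rewards are $r_t=a_t^\top u+\epsilon_t$ with $\epsilon_t\sim\mathcal N(0,1)$, and $\|\theta^*\|\le1$ whenever $\|u\|\le1/2$. We write $d$ for the dimension of the hyperplane, which only affects constants.

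The *transcript* consists of the learner's seed, any randomness used to generate the action sets, the actions and the rewards. Let $\mathbb P_0$ be its law when $u=0$. We first prove two lemmas.

**Lemma D.1.** *Let $\mathbb P_1$ be a mixture over $u$ and over action sets in the class, whose transcript law is within total variation $1/10$ of $\mathbb P_0$. Let $R\ge8\sqrt T$. Suppose that, with $\mathbb P_1$-probability at least $9/10$, both $\|u\|\le1/2$ and $\sum_t\max_{a\in\mathcal A_t}a^\top u\ge2R$. Then $\mathbb P_0(\widehat\Delta\ge R)\ge1/2$.*

*Proof.* Let $E=\{\widehat\Delta<R,\ \sum_tr_t\le4\sqrt T\}$. Under $\mathbb P_1$, suppose that $E$ and the event in the statement hold, and that $\sum_t\epsilon_t\ge-4\sqrt T$. Then $\sum_ta_t^\top u\le R$, so $\Delta_{1:T}\ge R>\widehat\Delta$ on a valid instance. Hence $\mathbb P_1(E)\le\delta+0.1+0.001$. Under $\mathbb P_0$, $\sum_tr_t\sim\mathcal N(0,T)$. Therefore $\mathbb P_0(\widehat\Delta<R)\le\mathbb P_1(E)+0.1+0.001<1/2$. ∎

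If the action sets are randomised, the conclusion also holds for at least one outcome of that randomisation.

Let $\overline{\mathbb P}$ be the law when $u\sim\mathcal N(0,\tau^2I)$ is independent of the seed and of the randomness in the action sets. The posterior after round $t$ is $\mathcal N(\mu_t,\Sigma_t)$, where
$$\Sigma_t^{-1}=\tau^{-2}I+\sum_{i\le t}a_ia_i^\top,\qquad\mu_t=\Sigma_t\sum_{i\le t}a_ir_i.$$
Let $s_t=a_t^\top\Sigma_{t-1}a_t\le\tau^2$.

**Lemma D.2.** *Under $\overline{\mathbb P}$, given the seed and the randomness in the action sets, $(\mu_t)$ is a martingale whose increments have conditional second moment at most $\tau^4$. Moreover,*
$$\mathrm{KL}(\overline{\mathbb P}\|\mathbb P_0)\le\frac12\sum_{t=1}^T\overline{\mathbb E}\big[(a_t^\top\mu_{t-1})^2+s_t^2\big].$$

*Proof.* Given the past and $a_t$, we have $r_t\sim\mathcal N(a_t^\top\mu_{t-1},1+s_t)$ and
$$\mu_t-\mu_{t-1}=\frac{\Sigma_{t-1}a_t(r_t-a_t^\top\mu_{t-1})}{1+s_t}.$$
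This gives the first claim. The second follows from the chain rule for KL divergence and $s-\ln(1+s)\le s^2$. ∎

For large $d$, a vector drawn from $\mathcal N(0,\tau^2I)$ has norm in $[\tau\sqrt d/2,\,2\tau\sqrt d]$ with probability at least $0.99$. We use this fact and Pinsker's inequality in all three cases.

### D.1 Fixed Action Sets

Let $\mathcal A_t$ be the unit ball, $\tau^2=c/T$ and $\mathbb P_1=\overline{\mathbb P}$. Lemma D.2 gives $\overline{\mathbb E}\|\mu_{t-1}\|^2\le T\tau^4$, so the KL divergence is at most $c^2$. The best mean reward is $\|u\|$. For small $c$ and large $d$, Lemma D.1 applies with $R=T\tau\sqrt d/4=\sqrt{cdT}/4$. ∎

### D.2 Adaptive Action Sets

Let $x=T/d^2\ge C$, $\tau^2=1/(16d)$ and $s=d\ln x/(4T)$. Take $\mathbb P_1=\overline{\mathbb P}$ and
$$\mathcal A_t=\{a:\|a\|\le1,\ a^\top\mu_{t-1}=0,\ a^\top\Sigma_{t-1}a\le s\}.$$
These sets depend only on the history. By Lemma D.2, the KL divergence is at most $Ts^2/2=(\ln x)^2/(32x)$, which is small.

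We have $\ln\det(\tau^2\Sigma_{t-1}^{-1})=\sum_{i<t}\ln(1+s_i)\le\frac d4\ln x$, and $\tau^2/s=x/(4\ln x)\ge\sqrt x$. So at most $d/2$ eigenvalues of $\Sigma_{t-1}$ are smaller than $s$. Let $\mathcal V_t$ be the set of vectors in the span of the other eigenvectors that are orthogonal to $\Sigma_{t-1}^{-1/2}\mu_{t-1}$. Its dimension is at least $d/2-1$.

For every unit vector $y\in\mathcal V_t$, the action $a=\sqrt s\,\Sigma_{t-1}^{-1/2}y$ lies in $\mathcal A_t$, and
$$a^\top u=\sqrt s\,y^\top\Sigma_{t-1}^{-1/2}(u-\mu_{t-1}).$$
The vector $\Sigma_{t-1}^{-1/2}(u-\mu_{t-1})$ is conditionally standard Gaussian. Hence $\max_{a\in\mathcal A_t}a^\top u\ge\sqrt{sd}/2$, except with probability $e^{-cd}$. By Markov's inequality, this holds in at least half of the rounds, except with probability $2e^{-cd}$. Lemma D.1 applies with $R=T\sqrt{sd}/8=d\sqrt{T\ln x}/16$. ∎

### D.3 Oblivious Action Sets

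Let $k=\lfloor\sqrt d\rfloor$ and $\tau^2=c\sqrt k/T$. Attach independent $\mathcal N(0,\tau^2I)$ vectors to the leaves of a binary tree of depth $2k$. Choose a uniformly random path from the root to a leaf $v^*$. Let $S_j$ be the set of vectors below the node at depth $j$ on this path.

Split the rounds into $k$ phases of length at most $m=\lceil T/k\rceil$. In phase $j$, the action set is $\{v/\|v\|:v\in S_j\}$. These sets are chosen before the game starts. The transcript includes the tree and the path down to depth $k$.

Under $\mathbb P_1$, we set $u=v^*$, so the best mean reward is $\|v^*\|$ in every round. We will show that $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/10$. Lemma D.1 then applies with
$$R=T\tau\sqrt d/4=\Omega(d^{5/8}\sqrt T).$$

**Step 1: no direction is correlated with many subtrees.** Fix a node, and let $S^1,\dots,S^M$ be the leaf sets of its $M$ descendants at some greater depth. Let $\varrho=\sup_{\|y\|=1}f(y)$, where $f$ is the seminorm given by
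$$f(y)^2=\frac1M\sum_{i=1}^M\max_{v\in S^i}\frac{(v^\top y)^2}{\|v\|^2}.$$
For a unit vector $y$, the even moments of $\sqrt d\,v^\top y/\|v\|$ are at most those of a standard Gaussian. Hence $\mathbb E\exp\big(\frac d4(v^\top y)^2/\|v\|^2\big)\le\sqrt2$. By independence,
$$\mathbb E\exp\big(dMf(y)^2/4\big)\le(\sqrt2\cdot4^k)^M.$$
The sphere has a $1/2$-net of size at most $5^d$, and $\varrho$ is at most twice the maximum of $f$ on this net. Jensen's inequality gives
$$\mathbb E\varrho^2\le\frac{16}{dM}\ln\big(5^d(\sqrt2\cdot4^k)^M\big)\le C\Big(\frac1M+\frac kd\Big).\tag{9}$$

**Step 2: $\overline{\mathbb P}$ is close to $\mathbb P_0$.** Let round $t$ be in phase $j$. Write $\mu_{t-1}=Z+\sum_{r\ge0:\,2^r<j}Z_r$. Here $Z$ is the sum of the increments in phase $j$ before round $t$, and $Z_r$ is the sum of the increments in the phases $i$ with $2^r\le j-i<2^{r+1}$. Given the tree and the path, Lemma D.2 bounds their second moments by $m\tau^4$ and $2^rm\tau^4$ respectively.

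The vector $Z_r$ is determined by the tree, the seed, $u$, the noise and the path down to depth $j-2^r$. Under $\overline{\mathbb P}$, given all of these, the node at depth $j$ is uniform among $M=2^{2^r}$ descendants. With $\varrho$ defined for the node at depth $j-2^r$, (9) gives
$$\overline{\mathbb E}(a_t^\top Z_r)^2\le\overline{\mathbb E}\big[\varrho^2\|Z_r\|^2\big]\le C2^rm\tau^4\big(2^{-2^r}+k/d\big).$$
By Minkowski's inequality and $k^2\le d$,
$$\big(\overline{\mathbb E}(a_t^\top\mu_{t-1})^2\big)^{1/2}\le\tau^2\sqrt m\Big(1+C\sum_{r:\,2^r<k}2^{r/2}\big(2^{-2^r/2}+\sqrt{k/d}\big)\Big)\le C\tau^2\sqrt m.\tag{10}$$
Lemma D.2 now gives $\mathrm{KL}(\overline{\mathbb P}\|\mathbb P_0)\le CTm\tau^4\le Cc^2$. We choose $c$ small enough that $\mathrm{TV}(\overline{\mathbb P},\mathbb P_0)\le1/20$.

**Step 3: $\mathbb P_1$ is close to $\overline{\mathbb P}$.** Let
$$\mathcal L(v)=\exp\Big(\sum_t\big[r_ta_t^\top v-\tfrac12(a_t^\top v)^2\big]\Big).$$
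Relative to $\mathbb P_0$, the density of $\mathbb P_1$ is $2^{-k}\sum_{v\in S_k}\mathcal L(v)$. The density of $\overline{\mathbb P}$ is $\mathbb E_v\mathcal L(v)$, where $v\sim\mathcal N(0,\tau^2I)$. Truncating $\mathcal L$ at $b=2^{k/4}$ gives
$$\mathrm{TV}(\mathbb P_1,\overline{\mathbb P})\le\overline{\mathbb P}(\mathcal L(u)>b)+\mathbb E_0\Big|\mathbb E_v\min\{\mathcal L(v),b\}-2^{-k}\sum_{v\in S_k}\min\{\mathcal L(v),b\}\Big|.\tag{11}$$

For the first term, let $V=\sum_t(a_t^\top u)^2$. By (10),
$$\overline{\mathbb E}V=\sum_t\overline{\mathbb E}\big[(a_t^\top\mu_{t-1})^2+s_t\big]\le Cc^2+c\sqrt k.$$
We have $\ln\mathcal L(u)=V/2+\sum_t\epsilon_ta_t^\top u$, and the last sum has second moment $\overline{\mathbb E}V$. So $\overline{\mathbb E}|\ln\mathcal L(u)|=O(\sqrt k)$. By Markov's inequality, the first term in (11) is $O(k^{-1/2})$.

For the second term, write $\min\{\mathcal L,b\}=\int_0^b\mathbf 1\{\mathcal L>x\}\,dx$. For every transcript, each set $\{v:\mathcal L(v)>x\}$ is defined by a quadratic inequality. The class of all such sets has VC dimension $O(d^2)$, and $S_k$ consists of $2^k$ independent Gaussian points. The VC uniform law of large numbers (Vershynin, 2018, Sec. 8.3) bounds the expected largest difference between the empirical and true measures of these sets by $C\sqrt{d^2/2^k}$. The second term in (11) is therefore at most $Cd\,2^{-k/4}$.

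Both terms tend to zero as $d\to\infty$, uniformly in $T$ and in the algorithm. For $d\ge C$, their sum is at most $1/20$. Together with Step 2, this gives $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le1/10$ and completes the proof of Thm. 6.3. ∎
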